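# On Noisy Tensor Completion via Nuclear Norm Minimization: A Lower Bound for Every Tuning Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Zhang showed that minimizing the tensor nuclear norm recovers an incoherent $d\times d\times d$ tensor of small rank $r$ from about $\sqrt{rd^3}$ noiseless entries. The corresponding theorem for matrices has since been strengthened to minimax optimal estimation from noisy entries. We prove that this strengthening is impossible for tensors. Given $n$ entries with Gaussian noise of level $\sigma$, where $n$ lies between the Yuan–Zhang sample size and $d^{5/3-\epsilon}$, the best tuned nuclear norm estimator has mean absolute error $\sigma\sqrt{rd^3}/n$ up to logarithmic factors. The lower bound holds for all tuning parameters at once, including exact interpolation. For bounded rank and $n=d^{3/2}\,\mathrm{polylog}(d)$, it exceeds the minimax rate, which is attainable in polynomial time, by a factor $d^{1/4-o(1)}$. The proof uses a Gaussian comparison inequality for convex programs with few atoms and a localization theorem for the spectral norm of sparse tensors.

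## 1 Introduction

Let $T\in\mathbb R^{d\times d\times d}$ be a tensor of low rank, and let $\Omega$ contain each point of $[d]^3$ independently with probability $p=n/d^3$. Write $\mathcal P_\Omega$ for the projection onto $\mathbb R^\Omega$, the space of tensors supported on $\Omega$. We observe
$$Y=\mathcal P_\Omega T+\xi,$$
where, given $\Omega$, the tensor $\xi\in\mathbb R^\Omega$ has independent $N(0,\sigma^2)$ entries. The spectral norm $\|X\|$ of a tensor is the maximum of $\langle X,u\otimes v\otimes w\rangle$ over unit vectors, and the nuclear norm $\|\cdot\|_*$ is its dual. We study the minimizers $\widehat T_\lambda$ of
$$F_\lambda(Y)=\min_X\Big\{\|X\|_*+\frac1{2\lambda}\|Y-\mathcal P_\Omega X\|_{\rm HS}^2\Big\},\qquad\lambda\ge0. \tag{1}$$
For $\lambda=0$ the second term stands for the constraint $\mathcal P_\Omega X=Y$. By Lagrange duality, this family also contains the minimizers of $\|X\|_*$ subject to any bound on $\|Y-\mathcal P_\Omega X\|_{\rm HS}$.

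For $\sigma=0$, Yuan and Zhang (2016) proved that $\widehat T_0=T$ with high probability if $T$ is incoherent with Tucker ranks $r$ and
$$n\ge\big(\sqrt{rd^3}+r^2d\big)\,\mathrm{polylog}(d).$$
The first term dominates when $r\le d^{1/3}$, that is, for sample sizes between $d^{3/2}$ and $d^{5/3}$. In this range the program needs far fewer entries than the $rd^2$ in the guarantees for matricization. See also Yuan and Zhang (2017).

There are good reasons to expect (1) to be accurate under noise as well. For matrices, nuclear norm penalization is nearly minimax optimal at nearly the noiseless sample size. See, e.g., Koltchinskii, Lounici and Tsybakov (2011) and, for the exact analogue of (1), Chen et al. (2020). The tensor nuclear norm also performs well under Gaussian designs (Raskutti, Yuan and Chen, 2019).

Nor is there a statistical or computational obstacle. Xia, Yuan and Zhang (2021) showed that the minimax error per entry is $(\sigma\vee\|T\|_{\max})\sqrt{rd/n}$ up to a logarithmic factor. For well conditioned tensors of bounded rank, they attained it in polynomial time from $d^{3/2}\,\mathrm{polylog}(d)$ entries. Cai et al. (2022) obtained the error $\sigma\sqrt{d\log d/n}$ by gradient descent, for bounded CP rank and nearly orthogonal factors. Other convex programs were analyzed by Barak and Moitra (2016) and Ghadermarzy, Plan and Yılmaz (2019). To our knowledge, the error of (1) itself has not been determined.

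We show that it is polynomially larger than the minimax rate. From the Yuan–Zhang sample size up to $n=d^{5/3-\epsilon}$, and up to logarithmic factors,
$$\inf_{\lambda\ge0}\ \frac1{d^3}\sum_{\omega\in[d]^3}\big|\widehat T_\lambda(\omega)-T(\omega)\big|\ \asymp\ \sigma\,\frac{\sqrt{rd^3}}{n}. \tag{2}$$
This holds for each incoherent, well conditioned $T$ whose root mean square entry is at least the right-hand side. The lower bound carries over to the root mean square error, and it covers every data-driven or oracle choice of $\lambda$. The ratio of (2) to $\sigma\sqrt{rd/n}$ is $d/\sqrt n$. For example, take $r$ bounded, $\sigma\asymp\|T\|_{\max}$ and $n=d^{3/2}\,\mathrm{polylog}(d)$. Polynomial time methods then reach the error $\sigma d^{-1/4}$, while every solution of (1) has error at least $\sigma/\mathrm{polylog}(d)$.

The closest earlier lower bounds are those of Bellec (2018), who showed that a penalized least squares estimator is biased when $\lambda$ is large and fits the noise when $\lambda$ is small. For $\lambda$ above the spectral norm of $\xi$, our bound is a bias of this familiar kind. However, fitting the noise on $\Omega$ contributes only $\sigma\sqrt p$ to the root mean square error, which is below the minimax rate for $n<d^2$. Such arguments therefore leave open that a small $\lambda$ is optimal, and excluding this is our main task. The lower bound of Mu et al. (2014) concerns a different setting, sums of matrix nuclear norms under noiseless Gaussian measurements.

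Informally, a single entry can be fitted at a nuclear norm cost equal to its absolute value. For $\lambda<\sigma$ the program should thus behave like penalized least absolute deviations, whose shrinkage no longer decreases with $\lambda$. The proof compares the optimal values $F_\lambda(Y)$ and $\|T\|_*+F_\lambda(\xi)$. The difference to be detected is about $\sigma rd^3/n$, whereas the noise contributes up to $\sigma n$, so no constant factor can be lost. The constant $1/2$ in the subgradient lemma of Yuan and Zhang (2016) is too costly for this purpose, and it is sharp (Guan, Jiang and Li, 2025). Bounds up to constants for sparse random tensors, such as those of Zhou and Zhu (2026) and Lucca and Pesenti (2026), do not suffice either.

Section 2 collects facts on tensors and on the sample. Section 3 states the results and reduces the lower bound to three lemmas. Section 4 proves the comparison inequality, and Section 5 proves the localization theorem. Section 6 discusses what remains open.

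## 2 Tensors and Samples

We consider a sequence of problems with $d\to\infty$, and take $d$ sufficiently large throughout. Put $L=\log d$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line. The entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of a tensor are $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\max}$. The entrywise product is $\circ$, and $e_\omega$ is a canonical basis tensor.

Let $V$ be the disjoint union of three copies of $[d]$. We regard $\Omega$ as a hypergraph on $V$, each observed position being an edge with three vertices. For $x=(x_1,x_2,x_3)\in\mathbb R^V$, define the cubic form
$$f_X(x)=3^{3/2}\langle X,x_1\otimes x_2\otimes x_3\rangle .$$
The inequality of arithmetic and geometric means gives $\|X\|=\max_{\|x\|=1}f_X(x)$.

### 2.1 Projection and Coherence

Let $P_j$ be the orthogonal projection onto the span of the mode-$j$ fibers of $T$, and let $P_j\times_jX$ denote its action on the $j$th index of $X$. Expand the identity operator as $\bigotimes_{j=1}^3(P_j+P_j^\perp)$. Let $\mathcal Q_T$ be the sum of the four terms with at most one factor $P_j^\perp$, and let $\mathcal Q_{T^\perp}$ be the sum of the other four.

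Lemma 1 of Yuan and Zhang (2016) provides a tensor $W=(P_1\otimes P_2\otimes P_3)W$ with $\|W\|=1$ and $\langle W,T\rangle=\|T\|_*$ such that
$$\|W+\mathcal Q_{T^\perp}X\|\le1\quad\text{whenever}\quad\|X\|\le1/2. \tag{3}$$
We assume that, for some $r,\mu_0,\alpha_0\ge1$,
$$\max_{j,a}\|P_je_a\|^2\le\frac{\mu_0r}{d},\qquad\|W\|_{\max}\le\alpha_0\sqrt{\frac r{d^3}}. \tag{4}$$
For Tucker ranks $(r,r,r)$, these are exactly their coherence conditions. Since $\mathcal Q_T$ is dominated by $I\otimes P_2\otimes P_3+P_1\otimes I\otimes P_3+P_1\otimes P_2\otimes I$, we have, as in their Lemma 2,
$$\max_\omega\|\mathcal Q_Te_\omega\|_{\rm HS}^2\le\chi:=3\mu_0^2r^2/d^2. \tag{5}$$

For the lower bound to grow with $r$, the tensor must not be essentially of smaller rank. We express this by
$$\|T\|_*\ge\kappa_0^{-1}\sqrt r\,\|T\|_{\rm HS},\qquad\kappa_0\ge1. \tag{6}$$
If $T=\sum_{i\le r}t_i\,u_i\otimes v_i\otimes w_i$ with orthonormal factors and $t_i>0$, one may take $\kappa_0=\max t_i/\min t_i$. The choices $\kappa_0=\sqrt r$ and $\alpha_0=\mu_0^{3/2}r$ are always valid. Thus, for bounded rank, only the first condition in (4) is an assumption.

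### 2.2 Subgradients of Nearly Full Norm

The constant $1/2$ in (3) can be replaced by a number close to one for tensors that are small along the fiber spaces of $T$. It will matter that the loss is cubic.

**Lemma 1.** *If $\max_j\|P_j\times_jG\|\le\delta$ and $\|G\|\le1-3(16\delta)^3$, then $\|W+\mathcal Q_{T^\perp}G\|\le1$.*

*Proof of Lemma 1.* Put $\eta=16\delta$ and $Z=W+\mathcal Q_{T^\perp}G$. Write a unit vector of $\mathbb R^V$ as $x=au+bw$, where $a,b\ge0$, $a^2+b^2=1$, and $u,w$ have norm at most one and lie in the range and kernel of $P_1\oplus P_2\oplus P_3$ respectively. Then
$$f_G(x)=b^3g_0+ab^2g_1+a^2bg_2+a^3g_3,\qquad f_Z(x)=a^3f_W(u)+b^3g_0+ab^2g_1,$$
with $g_0=f_G(w)\le1$ and $|g_i|\le3^{5/2}\delta\le\eta$ for $i\ge1$.

If $a\le\eta$, then $f_Z(x)\le a^3+f_G(x)+2\eta a^2\le\|G\|+3\eta^3\le1$. If $a>\eta$, then $f_Z(x)\le a^3+b^3+a^2b^2$. This is at most one, because $1-a^3-b^3=a^2(1-a)+b^2(1-b)$, with $1-a\ge b^2/2$ and $1-b\ge a^2/2$. $\square$

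### 2.3 Thinning and the Sampling Hypergraph

A *signed box* is a nonzero tensor $B=b_1\otimes b_2\otimes b_3$ with $b_i\in\{0,\pm1\}^d$. Its side lengths are the support sizes of the $b_i$. Let $J(B)$ be their product and $j(B)$ their minimum, and let $\nu(B)$ be the number of edges in the support of $B$. The next two lemmas are variants of the thinning argument of Yuan and Zhang (2016) and the discrepancy argument of Friedman, Kahn and Szemerédi (1989).

**Lemma 2.** *If $|\langle X,B\rangle|\le\sqrt{J(B)}\,\big(\beta+\gamma/\sqrt{j(B)}\big)$ for all signed boxes, where $\beta,\gamma\ge0$, then*
$$|f_X(x)|\le CL^{3/2}\beta\|x\|^3+CL\gamma\|x\|_\infty\|x\|^2\qquad\text{for all }x\in\mathbb R^V.$$

*Proof of Lemma 2.* Let $u_1^*\ge\dots\ge u_d^*$ be the absolute coordinates of $u\in\mathbb R^d$, and put $a_i=u_i^*-u_{i+1}^*$ with $u_{d+1}^*=0$. Then $u=\sum_ia_ib^{(i)}$, where $b^{(i)}$ carries the signs of the $i$ largest coordinates. Moreover,
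$$\sum_ia_i=\|u\|_\infty,\qquad\sum_ia_i\sqrt i\le\sum_iu_i^*/\sqrt i\le\sqrt{1+L}\,\|u\|.$$
Expand $x_1,x_2,x_3$ in this way, and bound $j(B)^{-1/2}$ by the sum of the inverse square roots of the three side lengths. $\square$

**Lemma 3.** *Suppose that $d^{3/2}\le n\le d^2$ and $p\ge L\chi$. With probability $1-O(d^{-10})$:*

*(i) $|\Omega|\le2n$, each vertex lies in at most $2pd^2$ edges, and each pair of vertices lies in at most $CL$ edges.*

*(ii) Each signed box satisfies*
$$\nu(B)\le4pJ(B)\qquad\text{or}\qquad\nu(B)\le C\sqrt{J(B)}\Big(\sqrt{pdL}+L/\sqrt{j(B)}\Big). \tag{7}$$

*(iii) $\max_\omega\|\mathcal P_\Omega\mathcal Q_Te_\omega\|_{\rm HS}^2\le Cp\chi$.*

*If $n\le d^{5/3}$, then with probability tending to one we also have:*

*(iv) Each set of $s$ vertices, $1\le s\le d^{1/50}$, contains fewer than $4s/5$ edges.*

*Proof of Lemma 3.* A sum of independent $[0,1]$-valued variables with total mean $a$ exceeds $2a+t$ with probability at most $e^{-t-a/4}$. This and the union bound give (i). They also give (iii), because by (5) the squared entries of $\mathcal Q_Te_\omega$ are at most $\chi^2$ and sum to at most $\chi$.

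For (ii), order the side lengths as $j_1\le j_2\le j_3$. A union bound over supports gives, for all boxes,
$$\nu(B)\le2pj_1j_2j_3+20Lj_3,\qquad\nu(B)\le2pdj_1j_2+20Lj_2.$$
For the second inequality, enlarge the longest side to $[d]$, so that only the other two sides need to be enumerated. If $\nu(B)>4pJ(B)$, the first inequality gives $\nu(B)\le40Lj_3$. Multiplying this by the second proves (7).

Finally, $p\le d^{-4/3}$ implies that (iv) fails with probability at most
$$\sum_{1\le s\le d^{1/50}}(3d)^s(s^3p)^{4s/5}\le\sum_{s\ge1}\big(3d^{-1/15+6/125}\big)^s=o(1).\qquad\square$$

## 3 Noisy Tensor Recovery

Our main result is the following lower bound.

**Theorem 1.** *Fix $\epsilon>0$. Assume (4) and (6) with $\mu_0,\alpha_0,\kappa_0\le d^{o(1)}$. Suppose that $\sigma>0$ and*
$$\sqrt{rd^3}\le n\le d^{5/3-\epsilon},\qquad\frac{\|T\|_{\rm HS}}{d^{3/2}}\ge\sigma\frac{\sqrt{rd^3}}n. \tag{8}$$
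*Then, with probability tending to one, for all $\lambda\ge0$ and all minimizers $\widehat T_\lambda$ of (1),*
$$\frac{\|\widehat T_\lambda-T\|_{\rm HS}}{d^{3/2}}\ \ge\ \frac{\|\widehat T_\lambda-T\|_1}{d^3}\ \ge\ \frac{c\,\sigma}{\alpha_0\kappa_0^2L^{13}}\cdot\frac{\sqrt{rd^3}}n.$$

Some condition on the size of $T$ is necessary, since $\widehat T_\lambda=0$ for large $\lambda$. The one in (8) holds whenever $\sigma$ is at most the root mean square entry of $T$. The next theorem shows that the bound is attained.

**Theorem 2.** *Assume (4), $\sigma>0$, and*
$$c_0\big(\alpha_0L^3\sqrt{rd^3}+\mu_0^2L^2r^2d\big)\le n\le d^2$$
*for a sufficiently large numerical constant $c_0$. Let $\lambda=\sigma L^3$. With probability tending to one, every minimizer of (1) satisfies*
$$\frac{\|\widehat T_\lambda-T\|_1}{d^3}\le C\sigma\Big(\alpha_0L^3\frac{\sqrt{rd^3}}n+\mu_0Lr\sqrt{\frac dn}\Big).$$

The small parameter in the proof of Theorem 1 is $\rho=n^3/d^5$. Since (8) gives $r\le n^2/d^3$, we have
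$$\rho=p^2nd=p^3d^4\le d^{-3\epsilon},\qquad rpd\le\rho,\qquad\frac{r^2d}n\le\rho,\qquad n(rpd)^{3/2}\le\rho^{3/2}\,\frac rp. \tag{9}$$
In particular $p\ge L\chi$, so Lemma 3 applies. The ratio of the second term in Theorem 2 to the first is at most $\mu_0\sqrt{rpd}$, which tends to zero by (9). The two theorems therefore give (2) when $\alpha_0$ and $\kappa_0$ are at most polylogarithmic.

Except in Sections 3.5 and 6, we work from now on under the assumptions of Theorem 1. We rescale so that $\sigma=1$. We also fix an $\Omega$ satisfying (i)–(iv) and
$$\|\mathcal P_\Omega T\|_{\rm HS}^2\le Lp\|T\|_{\rm HS}^2, \tag{10}$$
which holds with probability at least $1-1/L$ by Markov's inequality. Probabilities are conditional on this $\Omega$.

### 3.1 Lower Bounds from a Dual Certificate

Dual certificates usually prove that recovery succeeds. Here one is used to bound the error from below.

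**Lemma 4.** *If $G\in\mathbb R^\Omega$ and $\|W+\mathcal Q_{T^\perp}G\|\le1$, then every minimizer of (1) satisfies*
$$\|W-\mathcal Q_TG\|_{\max}\,\|\widehat T_\lambda-T\|_1\ \ge\ \|T\|_*+\langle G,\xi\rangle-\frac\lambda2\|G\|_{\rm HS}^2-F_\lambda(Y).$$

*Proof of Lemma 4.* Put $\Delta=\widehat T_\lambda-T$, so that the residual in (1) is $\xi-\mathcal P_\Omega\Delta$. Bounding each term of (1) by duality gives, also for $\lambda=0$,
$$F_\lambda(Y)\ge\langle W+\mathcal Q_{T^\perp}G,T+\Delta\rangle+\langle G,\xi-\Delta\rangle-\frac\lambda2\|G\|_{\rm HS}^2.$$
Since $\mathcal Q_{T^\perp}T=0$, the right-hand side equals $\|T\|_*+\langle G,\xi\rangle-\frac\lambda2\|G\|_{\rm HS}^2+\langle W-\mathcal Q_TG,\Delta\rangle$. Apply Hölder's inequality to the last term. $\square$

### 3.2 Constructing a Certificate from the Noise

We obtain $G$ by fitting the noise alone with very sparse rank-one tensors. Let
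$$m=\lceil L^8\rceil,\qquad k=5(m+1).$$
Let $\mathscr A$ be the set of *atoms* $\mathcal P_\Omega(u\otimes v\otimes w)$, where each of $u,v,w$ has norm at most one, at most $k$ nonzero coordinates, and all coordinates in $d^{-5}\mathbb Z$. This set is symmetric and contains $e_\omega$ for all $\omega\in\Omega$, and $\log|\mathscr A|\le CL^9$. For $y\in\mathbb R^\Omega$, define
$$
\begin{aligned}
H_\lambda(y)&=\min\Big\{\sum_{A\in\mathscr A}|c_A|+\frac1{2\lambda}\|E\|_{\rm HS}^2:\ y=\sum_{A\in\mathscr A}c_AA+E\Big\}\\
&=\max\Big\{\langle G,y\rangle-\frac\lambda2\|G\|_{\rm HS}^2:\ G\in\mathbb R^\Omega,\ \max_{A\in\mathscr A}\langle G,A\rangle\le1\Big\}.
\end{aligned} \tag{11}
$$
Here $E=0$ if $\lambda=0$, and the equality is linear or quadratic programming duality. Every feasible $G$ has $\|G\|_{\max}\le1$. Hence $H_\lambda$ is convex, $H_\lambda(0)=0$, and
$$F_\lambda\le H_\lambda,\qquad|H_\lambda(y)-H_\lambda(y')|\le\|y-y'\|_1\le\sqrt{2n}\,\|y-y'\|_{\rm HS}. \tag{12}$$

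Almost surely $H_\lambda$ is differentiable at $\xi$. We set $G_\lambda=\nabla H_\lambda(\xi)$, which is then the unique maximizer in (11) for $y=\xi$.

The construction has a sign symmetry. If $S=s_1\otimes s_2\otimes s_3$ with $s_j\in\{\pm1\}^d$, then $y\mapsto S\circ y$ preserves both $\mathscr A$ and the law of $\xi$. Consequently,
$$H_\lambda(S\circ y)=H_\lambda(y),\qquad S\circ G_\lambda\ \text{has the same law as}\ G_\lambda. \tag{13}$$

### 3.3 Verifying Conditions for the Certificate

We need three facts. The first says that adding a weak signal to the noise changes the optimal value only at second order. Smoothness of $H_\lambda$ would give this with a coefficient $1/(2\lambda)$. The point is that the coefficient below does not depend on $\lambda$.

**Lemma 5.** *Let $M=C_0L^6$ for a sufficiently large numerical constant $C_0$. For every fixed $\lambda\ge0$ and $\theta\in\mathbb R^\Omega$,*
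$$\mathbb EH_\lambda(\xi+\theta)\le\mathbb EH_\lambda(\xi)+M^2\|\theta\|_{\rm HS}^2+1. \tag{14}$$
*Moreover, for $s>0$, with probability at least $1-e^{-s}$,*
$$H_\lambda(\xi+\theta)-H_\lambda(\xi)\le M^2\|\theta\|_{\rm HS}^2+1+4\sqrt{ns}. \tag{15}$$

The second says that $G_\lambda$ is small along the fiber spaces of $T$.

**Lemma 6.** *For each fixed $\lambda\ge0$, with probability at least $1-d^{-7}$,*
$$\max_j\|P_j\times_jG_\lambda\|\le\delta:=CL^{3/2}\sqrt{\mu_0rpd},\qquad\|\mathcal Q_TG_\lambda\|_{\max}\le\sqrt{r/d^3}.$$

The third says that the constraints from sparse atoms control the full spectral norm almost exactly.

**Lemma 7.** *For each fixed $\lambda\ge0$, with probability at least $1-d^{-7}$, we have $\|G_\lambda\|\le1+d^{-3}$.*

### 3.4 Proof of Theorem 1

Set
$$t=\frac{\sqrt r}{2\kappa_0M^2Lp\|T\|_{\rm HS}},\qquad\gamma=\frac r{4\kappa_0^2M^2Lp},\qquad\tau=d^{-3}+3(16\delta)^3.$$
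By (8) and (9), $t\le1$ and $\tau=o(1)$. By (6) and (10),
$$t\|T\|_*-M^2t^2\|\mathcal P_\Omega T\|_{\rm HS}^2\ge\gamma. \tag{16}$$

Consider the grid $\{id^{-3}:i=0,1,\dots,d^6\}$. With probability tending to one, $\|\xi\|_{\rm HS}^2\le4n$, and at every grid point the conclusions of Lemmas 6 and 7 hold, as does (15) with $\theta=t\mathcal P_\Omega T$ and $s=L^2$. We work on this event, on which also $\|\xi\|_1\le3n$.

Take any $\lambda\ge0$, and let $\lambda'$ be the largest grid point not exceeding it. The function $F_\lambda$ is nonincreasing in $\lambda$. Splitting off $(1-t)T$ and using (12), (15) and (16), we get
$$F_\lambda(Y)\le(1-t)\|T\|_*+H_{\lambda'}(\xi+t\mathcal P_\Omega T)\le\|T\|_*+H_{\lambda'}(\xi)-\gamma+5L\sqrt n. \tag{17}$$

Choose $G=(1-\tau)G_{\lambda'}$ if $\lambda\le d^3$, and $G=0$ otherwise. Lemmas 1, 6 and 7 give
$$\|W+\mathcal Q_{T^\perp}G\|\le1,\qquad\|W-\mathcal Q_TG\|_{\max}\le2\alpha_0\sqrt{r/d^3}.$$
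In both cases,
$$\langle G,\xi\rangle-\frac\lambda2\|G\|_{\rm HS}^2\ge H_{\lambda'}(\xi)-3n\tau-1. \tag{18}$$
In the first case this follows from $\|G_{\lambda'}\|_{\max}\le1$ and $\lambda-\lambda'\le d^{-3}$. In the second it follows from $H_{\lambda'}(\xi)\le\|\xi\|_{\rm HS}^2/(2d^3)\le1$.

Substituting (17) and (18) into Lemma 4 yields
$$2\alpha_0\sqrt{r/d^3}\,\|\widehat T_\lambda-T\|_1\ge\gamma-3n\tau-1-5L\sqrt n.$$
Now $\gamma=d^{-o(1)}r/p$. By (9), $n\delta^3\le d^{o(1)}\rho^{3/2}r/p$ and $\sqrt n\le d^{-1/2}/p$. The subtracted terms are therefore $o(\gamma)$, and
$$\frac{\|\widehat T_\lambda-T\|_1}{d^3}\ge\frac{\gamma}{4\alpha_0\sqrt{rd^3}}=\frac{\sqrt{rd^3}}{16\alpha_0\kappa_0^2M^2Ln}.$$
The remaining inequality of the theorem is Cauchy–Schwarz. $\square$

### 3.5 Proof of Theorem 2

In this subsection $\Omega$ is random again. Let $\zeta\in\mathbb R^\Omega$ have independent standard Gaussian or Rademacher entries. Given an $\Omega$ satisfying (i) and (iii),
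$$\mathbb E\|\zeta\|\le CL^{5/2},\qquad\mathbb E\|\mathcal Q_T\zeta\|_{\max}\le C\sqrt{Lp\chi}. \tag{19}$$
The second bound is the sub-Gaussian maximal inequality. For the first, consider signed boxes with given side lengths $j_1\le j_2\le j_3$. There are at most $6(2d)^{3j_3}$ of them, and each has $\nu(B)\le CLj_1j_2$ by (i). Thus, with probability at least $1-e^{-s}$, all signed boxes satisfy $|\langle\zeta,B\rangle|\le C\sqrt{J(B)L(L+s)}$. Apply Lemma 2 and integrate over $s$.

Let $\mathscr D=\{\Delta:p\|\Delta\|_1+L^3\|\mathcal Q_{T^\perp}\Delta\|_*\le2\}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give, for Rademacher $\zeta$,
$$\mathbb E\sup_{\Delta\in\mathscr D}\big(p\|\Delta\|_1-\|\mathcal P_\Omega\Delta\|_1\big)\le C\,\mathbb E\sup_{\Delta\in\mathscr D}\langle\zeta,\Delta\rangle\le C\,\mathbb E\Big(\frac{\|\mathcal Q_T\zeta\|_{\max}}p+\frac{\|\zeta\|}{L^3}\Big)=o(1).$$
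The last step uses (19) and $p\ge L^2\chi$. The exceptional sets $\Omega$ have probability $O(d^{-10})$, and the integrand is always $O(d^3)$. By Markov's inequality and homogeneity, with probability tending to one,
$$p\|\Delta\|_1\le2\|\mathcal P_\Omega\Delta\|_1+L^3\|\mathcal Q_{T^\perp}\Delta\|_*\qquad\text{for all }\Delta. \tag{20}$$
By (19), we may also assume that $\|\xi\|\le\lambda/4$ and $\|\mathcal Q_T\xi\|_{\max}\le\sigma L\sqrt{p\chi}$.

Now let $\Delta=\widehat T_\lambda-T$. By (3),
$$\|\widehat T_\lambda\|_*\ge\|T\|_*+\langle W,\Delta\rangle+\tfrac12\|\mathcal Q_{T^\perp}\Delta\|_*.$$
Compare the objective values at $\widehat T_\lambda$ and $T$, and write $\langle\xi,\Delta\rangle=\langle\mathcal Q_T\xi,\Delta\rangle+\langle\xi,\mathcal Q_{T^\perp}\Delta\rangle$. This gives
$$\frac12\|\mathcal P_\Omega\Delta\|_{\rm HS}^2+\frac\lambda4\|\mathcal Q_{T^\perp}\Delta\|_*\le\beta\|\Delta\|_1,\qquad\beta=\sigma\big(\alpha_0L^3\sqrt{r/d^3}+L\sqrt{p\chi}\big).$$
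For large $c_0$ we have $\beta\le\sigma p/8$. Hence (20) and $|\Omega|\le2n$ imply
$$p\|\Delta\|_1\le4\sqrt{n\beta\|\Delta\|_1}+\frac p2\|\Delta\|_1.$$
It follows that $\|\Delta\|_1/d^3\le64\beta/p$, which is the stated bound. $\square$

## 4 Comparison and Concentration Inequalities

Both proofs in this section exploit (13). Let $S=s_1\otimes s_2\otimes s_3$ be formed from independent uniform signs, independent of everything else. Its entries are centered and orthonormal, and they have degree three in the signs. Bonami's inequality (O'Donnell, 2014, Theorem 9.21) therefore gives, for every fixed tensor $X$ and $q\ge2$,
$$\big(\mathbb E|\langle X,S\rangle|^q\big)^{1/q}\le q^{3/2}\|X\|_{\rm HS}. \tag{21}$$

### 4.1 Proof of Lemma 5

We show that the perturbation $S\circ\theta$ costs essentially no more than an independent Gaussian perturbation that is $M$ times larger. To do so, we average optimal decompositions with signed weights and check that the coefficients rarely become negative. Estimate (23) is a form of the level-one inequality (O'Donnell, 2014). Using the small correlation of nonnegative functions with linear ones to limit small linear programs is in the spirit of Chan et al. (2016).

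Write $H=H_\lambda$, assume $\theta\neq0$, and fix $y\in\mathbb R^\Omega$. For a standard Gaussian $g\in\mathbb R^\Omega$, choose measurably an optimal decomposition in (11),
$$y+M\theta\circ g=\sum_Ac_A(g)A+E(g).$$
We may take $c_A(g)\ge0$ because $\mathscr A$ is symmetric. By (12), the $L^2$ norm of $\sum_Ac_A(g)$ is at most $\Gamma:=\|y\|_1+M\|\theta\|_1$.

Multiply the decomposition by $1+\langle g,S\rangle/M$ and integrate over $g$. With $\bar c_A=\mathbb Ec_A(g)$ and $b_A=\mathbb E[c_A(g)g]$, we obtain the exact identity
$$y+S\circ\theta=\sum_A(\bar c_A+Z_A)A+E_S, \tag{22}$$
where
$$Z_A=\frac{\langle b_A,S\rangle}M,\qquad E_S=\mathbb EE(g)+\frac1M\sum_{\omega\in\Omega}S(\omega)\,\mathbb E[g(\omega)E(g)].$$
Orthonormality of the $S(\omega)$, followed by Bessel's inequality for the system $\{1,g(\omega)\}$, shows that $\mathbb E\|E_S\|_{\rm HS}^2\le\mathbb E\|E(g)\|_{\rm HS}^2$.

To control the coefficients, put $a=2\sqrt{\log(d^4|\mathscr A|)}\le CL^{9/2}$ and $\iota=\Gamma/(d^4|\mathscr A|)$. For every $v\in\mathbb R^\Omega$ with $\|v\|_{\rm HS}=1$, nonnegativity of $c_A$ and Cauchy–Schwarz give
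$$\langle b_A,v\rangle\le a\bar c_A+\mathbb E\big[c_A(g)(\langle g,v\rangle-a)_+\big]\le a\bar c_A+\Gamma e^{-a^2/4}.$$
Hence
$$\|b_A\|_{\rm HS}\le a(\bar c_A+\iota). \tag{23}$$
Take $q=4L$, and choose $C_0$ so that $M\ge e\,q^{3/2}a$. By (21) and (23), $\mathbb E|Z_A|^q\le d^{-4}(\bar c_A+\iota)^q$. The negative part of $\bar c_A+Z_A$ is at most $\iota+|Z_A|^q/(\bar c_A+\iota)^{q-1}$. Since $\mathbb EZ_A=0$,
$$\sum_A\mathbb E|\bar c_A+Z_A|\le\sum_A\big\{\bar c_A+2\iota+2d^{-4}(\bar c_A+\iota)\big\}\le\sum_A\bar c_A+6d^{-4}\Gamma.$$
Using (22) as a feasible decomposition in (11), we conclude that
$$\mathbb E_SH(y+S\circ\theta)\le\mathbb E_gH(y+M\theta\circ g)+6d^{-4}\Gamma. \tag{24}$$

Now put $y=\xi$ and take expectations. By (13), the left-hand side becomes $\mathbb EH(\xi+\theta)$. The tensor $\xi+M\theta\circ g$ has the same law as the tensor with entries $\xi(\omega)\sqrt{1+M^2\theta(\omega)^2}$. So (12) gives
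$$\mathbb EH(\xi+M\theta\circ g)\le\mathbb EH(\xi)+\tfrac12M^2\|\theta\|_{\rm HS}^2.$$
Finally, $\mathbb E\Gamma\le\frac32d^3+\frac12M^2\|\theta\|_{\rm HS}^2$. This proves (14).

By (12), the function $\xi\mapsto H(\xi+\theta)-H(\xi)$ is $\sqrt{8n}$-Lipschitz. Gaussian concentration then gives (15). $\square$

### 4.2 Proof of Lemma 6

By (13), it suffices to prove the bounds for a fixed $G\in\mathbb R^\Omega$ with $\|G\|_{\max}\le1$, after multiplying its slices by random signs.

Let $G_a=G(a,\cdot,\cdot)$, and flip these slices by independent signs $s_a$. The spectral norm of the projection of the flipped tensor in the first mode is at most the operator norm of the $d^2\times d$ matrix $\sum_as_aD_a$, where $D_a=(P_1e_a)\otimes G_a$. By (4),
$$v:=\max\Big\{\Big\|\sum_aD_aD_a^\top\Big\|,\Big\|\sum_aD_a^\top D_a\Big\|\Big\}\le\frac{\mu_0r}d\max\Big\{\Big\|\sum_aG_aG_a^\top\Big\|,\Big\|\sum_aG_a^\top G_a\Big\|\Big\}.$$
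The last two norms are squared operator norms of $d\times d^2$ unfoldings of $G$. By (i), these unfoldings have absolute row sums at most $2pd^2$ and absolute column sums at most $CL$. Thus $v\le CL\mu_0rpd$.

The matrix Rademacher inequality (Tropp, 2012, Theorem 1.5) states that
$$\mathbb P\Big\{\Big\|\sum_as_aD_a\Big\|>t\Big\}\le(d^2+d)e^{-t^2/(2v)}.$$
Taking $t=L\sqrt v$ and repeating the argument in the other modes proves the first bound.

For the second, the $\omega$ entry of $\mathcal Q_T(S\circ G)$ is $\langle G\circ\mathcal Q_Te_\omega,S\rangle$. By (iii) and (21) with $q=L^2$, with probability at least $1-e^{-L^2}$ its absolute value is at most
$$CL^3\sqrt{p\chi}\le CL^3\mu_0\sqrt{rpd}\,\sqrt{r/d^3}=o\big(\sqrt{r/d^3}\big),$$
where we used (9). A union bound over $\omega$ finishes the proof. $\square$

## 5 Localization for Sparse Tensors

It remains to prove Lemma 7. We first show that $f_{G_\lambda}$ is small on vectors without large coordinates. We then show that this forces its maximum to be almost attained on $k$ vertices.

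### 5.1 Vectors without large coordinates

For a sufficiently large numerical constant $C_1$, consider the property
$$|f_X(x)|\le d^{-\epsilon/2}\|x\|^3+C_1L^2\|x\|_\infty\|x\|^2\qquad\text{for all }x\in\mathbb R^V. \tag{25}$$

**Lemma 8.** *(a) For each fixed $\lambda\ge0$, the tensor $G_\lambda$ satisfies (25) with probability at least $1-e^{-d/2}$.*

*(b) For every $N\subseteq V$ with $|N|\le4kpd^2$, the indicator tensor of the edges meeting $N$ satisfies (25).*

*Proof of Lemma 8.* (a) There are at most $27^d$ signed boxes. For each one with $\nu(B)>0$, apply (15) with
$$s=4d,\qquad\theta=\frac{(nd)^{1/4}}{M\sqrt{\nu(B)}}\,\mathcal P_\Omega B.$$
By convexity, $\langle G_\lambda,\theta\rangle\le H_\lambda(\xi+\theta)-H_\lambda(\xi)\le10\sqrt{nd}$. Thus, with probability at least $1-27^de^{-4d}$,
$$|\langle G_\lambda,B\rangle|\le10M(nd)^{1/4}\sqrt{\nu(B)}\qquad\text{for all }B.$$
Under the first alternative in (7), this is at most $20M\rho^{1/4}\sqrt{J(B)}$. Under the second, use $|\langle G_\lambda,B\rangle|\le\nu(B)$ instead. Lemma 2 now applies with $\beta=20M\rho^{1/4}+C\sqrt{pdL}$ and $\gamma=CL$. By (9), it gives (25).

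(b) The edges in a box that meet $N$ are covered by three smaller boxes $B'$, each obtained by intersecting one side with $N$. For each nonempty $B'$,
$$pJ(B')\le pd\sqrt{|N|}\sqrt{J(B)}\le2\sqrt{k\rho}\sqrt{J(B)}.$$
Also $J(B')/j(B')\le J(B)/j(B)$, since this ratio is the largest product of two side lengths. Apply (7) to each $B'$, and then Lemma 2 with $\beta=C(\sqrt{k\rho}+\sqrt{pdL})$ and $\gamma=CL$. $\square$

### 5.2 Closed sets and their blocks

Call $U\subseteq V$ *closed* if no edge has exactly two vertices in $U$. The *closure* of a set is obtained by repeatedly adding the third vertex of such an edge, as in bootstrap percolation. If $5j\le d^{1/50}$, the closure of $j$ vertices has at most $5j$ vertices. Indeed, each added vertex brings a new edge, so reaching $5j$ vertices would produce $4j$ edges, contrary to (iv).

Let $U$ be the closure of at most $m$ vertices. Join two vertices outside $U$ if they form an edge with a vertex of $U$. Call the connected components of this graph on $U^c$ the *blocks* of $U$.

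A closed set that contains $U$ and meets a block contains that block. Therefore $U$ and any $i\le5m+1$ blocks have at most $5(m+i)$ vertices in total. In particular, there cannot be $5m+1$ blocks of size six or more, and
$$|U|+\max_K|K|\le k,\qquad\sum_K(|K|-5)_+\le5m, \tag{26}$$
where $K$ ranges over the blocks. By (i), the union $N$ of the blocks with more than one vertex satisfies $|N|\le4kpd^2$.

### 5.3 Localization of the spectral norm

Let $\|G\|_{(k)}$ be the maximum of $\langle G,u\otimes v\otimes w\rangle$ over unit vectors with at most $k$ nonzero coordinates each. The following statement is deterministic.

**Lemma 9.** *If $G\in\mathbb R^\Omega$ satisfies (25) and $\|G\|\ge1$, then $\|G\|_{(k)}\ge(1-d^{-4})\|G\|$.*

*Proof of Lemma 9.* Write $f=f_G$ and $\Lambda=\|G\|$. Fix a maximizer $x$ of $f$ on the unit sphere, so that $\nabla f(x)=3\Lambda x$. A set used as a subscript denotes restriction to that set, with zeros elsewhere.

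Let $U$ be the closure of at most $m$ vertices, and put $\phi(U)=f(x_{U^c})$. Because $U$ is closed, there is no linear term in the expansion
$$f(x_U+z)=f(x_U)+Q(z)+f(z),\qquad z\in\mathbb R^{U^c}. \tag{27}$$
The quadratic form $Q$ is a sum of forms on the individual blocks, and it vanishes on blocks with one vertex.

*Step 1: $\|G\|_{(k)}\ge\Lambda-\phi(U)$.* The form $Q$ has a leading eigenvector $z$ supported on one block. Scale it so that $\|z\|=\|x_{U^c}\|$, and choose its sign so that $f(z)\ge0$. By (26), the unit vector $x_U+z$ has at most $k$ nonzero coordinates. By (27),
$$f(x_U+z)\ge f(x_U)+Q(x_{U^c})=\Lambda-\phi(U).$$

It therefore suffices to find $U$ with $\phi(U)\le d^{-4}\Lambda$. In the next two steps we assume that $\phi=\phi(U)>0$ and show how to decrease it. Define
$$R(z)=\tfrac32\Lambda\|z\|^2-Q(z).$$
For any union of blocks $D$, taking the inner product of $\nabla f(x)=3\Lambda x$ with $x_D$ gives
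$$\langle\nabla f(x_{U^c}),x_D\rangle=2R(x_D). \tag{28}$$
In particular, $R(x_{U^c})=\frac32\phi$.

*Step 2: one block carries a substantial share of $R(x_{U^c})$.* Let $z\in\mathbb R^{U^c}$ have norm $\|x_{U^c}\|$. Comparing $x_U\pm z$ with the maximizer $x$ gives
$$|f(z)|\le R(z)-R(x_{U^c})+\phi=R(z)-\phi/2.$$
Thus $R(z)\ge\phi/2$ on this sphere, so $R$ is positive definite. It also follows that $|f(z)|\le\sqrt{2/\phi}\,R(z)^{3/2}$ on the sphere, and hence everywhere by homogeneity. By polarization, the symmetric trilinear form $\tilde f$ of $f$ satisfies
$$|\tilde f(z_1,z_2,z_3)|\le C\phi^{-1/2}\sqrt{R(z_1)R(z_2)R(z_3)},\qquad z_i\in\mathbb R^{U^c}. \tag{29}$$

For each block put $h_K=\{R(x_K)/R(x_{U^c})\}^{1/2}$, and let $h=\max_Kh_K$. Define $y\in\mathbb R^V$ to be $h_K$ on each block $K$ and zero on $U$. Since $\sum_Kh_K^2=1$, (26) gives
$$\|y\|_\infty=h,\qquad\|y\|^2\le5+5mh^2\le k. \tag{30}$$

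Expand $\phi=\sum\tilde f(x_{K_1},x_{K_2},x_{K_3})$ over ordered triples of blocks. The triples of one-vertex blocks contribute $f(x_{U^c\setminus N})$. Any other nonzero term requires an edge meeting $N$ whose vertices, in some order, lie in $K_1,K_2,K_3$. Each edge accounts for at most six triples, and by (29) the term is at most $C\phi\,h_{K_1}h_{K_2}h_{K_3}$. Hence
$$\phi\le|f(x_{U^c\setminus N})|+C\phi\sum_{\omega\in\Omega:\ \omega\cap N\neq\emptyset}\ \prod_{v\in\omega}y(v).$$

For $v\in U^c\setminus N$ we have $|x(v)|=y(v)\sqrt{\phi/\Lambda}$. Also $(\phi/\Lambda)^{3/2}\le\phi$, because $\phi\le\Lambda$ and $\Lambda\ge1$. Apply (25) to the first term and Lemma 8(b) to the second, and divide by $\phi$:
$$1\le C\big(d^{-\epsilon/2}\|y\|^3+L^2h\|y\|^2\big).$$
By (30), the first term tends to zero, and so $h+mh^3\ge cL^{-2}$. Since $m=\lceil L^8\rceil$, this yields
$$h^2\ge cL^{-20/3}. \tag{31}$$

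*Step 3: absorbing that block decreases $\phi$.* Add to $U$ one vertex of a block with $h_K=h$, and let $U'$ be the closure. Then $U'\setminus U$ is a union of blocks that includes $K$. Put
$$u=x_{U'\setminus U},\qquad w=x_{V\setminus U'},\qquad q=R(u)/R(x_{U^c})\in[h^2,1].$$
We claim that $\phi':=\phi(U')\le(1-q)\phi$. This is clear if $\phi'\le0$, so assume that $\phi'>0$. Then $w\ne0$. Since $U'$ is closed,
$$f(au+bw)=a^3\psi_0+ab^2\psi_1+b^3\phi'$$
for some numbers $\psi_0,\psi_1$. By (28),
$$3\psi_0+\psi_1=3q\phi,\qquad2\psi_1+3\phi'=3(1-q)\phi. \tag{32}$$

Let $\kappa=\|u\|^2/\|w\|^2$, and consider the curve $z(s)=\sqrt{1+s}\,u+\sqrt{1-\kappa s}\,w$. Its norm is constant, and $Q(z(s))$ is affine in $s$. Because $f(x_U+z(s))$ is maximal at $s=0$, the second derivative of $f(z(s))$ there is nonpositive:
$$0\ge\tfrac34\psi_0-\big(\tfrac14+\kappa\big)\psi_1+\tfrac34\kappa^2\phi'=\tfrac34\big(q\phi+\kappa^2\phi'\big)-\big(\tfrac12+\kappa\big)\psi_1.$$
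Thus $\psi_1>0$, and the second identity in (32) proves the claim.

*Step 4: iteration.* Start from $U=\emptyset$, for which $\phi(U)=\Lambda$. Repeat Step 3 until $\phi(U)\le0$ or $m$ vertices have been chosen. By (31), the final set satisfies
$$\phi(U)\le\Lambda\exp\big(-cmL^{-20/3}\big)\le\Lambda\exp\big(-cL^{4/3}\big)\le d^{-4}\Lambda.$$
Step 1 completes the proof. $\square$

### 5.4 Proof of Lemma 7

Take three vectors attaining $\|G_\lambda\|_{(k)}$, and round their coordinates toward zero to multiples of $d^{-5}$. The rounded vectors define an atom. Each rounding error has at most $k$ nonzero coordinates and norm at most $\sqrt k\,d^{-5}$. The constraints in (11) therefore give
$$\|G_\lambda\|_{(k)}\le1+3\sqrt k\,d^{-5}\|G_\lambda\|_{(k)},$$
so that $\|G_\lambda\|_{(k)}\le1+d^{-4}$. On the event of Lemma 8(a), either $\|G_\lambda\|<1$, or Lemma 9 gives
$$\|G_\lambda\|\le\frac{1+d^{-4}}{1-d^{-4}}\le1+d^{-3}.\qquad\square$$

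## 6 Discussions

At sample sizes near $\sqrt{rd^3}$, the tensor nuclear norm recovers a tensor exactly from noiseless entries, yet under noise it is polynomially less accurate than known polynomial time methods, however it is tuned. Theorem 1 concerns the solutions of (1). It does not exclude better rates for procedures that refit or debias them.

The range $n\le d^{5/3-\epsilon}$ covers the Yuan–Zhang sample size for all ranks up to $d^{1/3-3\epsilon}$, which is nearly the whole regime where $\sqrt{rd^3}$ is its leading term. We have not proved the lower bound for all $\lambda$ when $d^{5/3}\le n\le d^2$. The restriction enters through the parameter $\rho$, most importantly in Lemma 8.

For the tuning $\lambda=\sigma L^3$ of Theorem 2, the lower bound does extend to $n=d^2$. Assume the conditions of that theorem and the second condition in (8), with $r,\mu_0,\alpha_0$ bounded. On the events of Section 3.5, (3) allows $G=\xi/\lambda$ in Lemma 4, and $\|W-\mathcal Q_TG\|_{\max}=O(d^{-3/2})$. Evaluating the objective in (1) at $(1-t)T$ shows that the right-hand side of Lemma 4 is at least
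$$\frac t2\|T\|_*-\frac{t^2}{2\lambda}\|\mathcal P_\Omega T\|_{\rm HS}^2.$$
For $t=\sigma/(p\|T\|_{\rm HS})$, this is at least $\sigma/(4p)$ by (10). The mean absolute error is thus at least of order $\sigma d^{3/2}/n$. With this tuning, the estimator becomes minimax optimal up to logarithms only when $n$ is about $d^2$, the sample size already required by matricization. We conjecture that the same is true under the best tuning.

The power of $L$ in Theorem 1 has not been optimized. Extensions to unequal dimensions, higher orders and non-Gaussian noise remain open.
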